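# On restoring band-limited signals at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A band-limited signal is to be restored on the whole line from $2n+1$ noisy samples. The $r$-th derivative of its spectrum has bounded variation, with $r$ known, and the noise is uncorrelated with finite variance. Pawlak and Rafajłowicz obtained a mean integrated squared error of order $n^{-(2r+1)/(2r+3)}$. We show that nonlinear estimates based on randomly selected samples attain $n^{-1/2}\ln n$ for $r=0$ and $n^{-(r+1)/(r+2)}$ for $r\ge1$. For independent noise the selection can be deterministic. These rates, including the logarithm, are minimax, even if the noise is Gaussian and the sampling instants are chosen sequentially. For equispaced samples centred at the origin and independent noise we find an intermediate minimax rate, equal to $n^{-2/5}$ when $r=0$.

**Keywords:** band-limited functions, noisy data, sampling design, bounded variation, thresholding, minimax rate.

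## 1. Introduction and Preliminaries

A real signal of finite energy is band-limited, with bandwidth $\Omega$, if

$$f(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}F(\omega)e^{\mathrm i\omega t}\,d\omega .$$

The cardinal series restores such a signal from infinitely many exact samples. Here at most $2n+1$ of the values

$$y_\ell=f(\ell\tau)+z_\ell,\qquad \ell\in\mathbb Z, \tag{1.1}$$

may be read, and the step $\tau>0$ is at our disposal. The noise is called *uncorrelated* if $Ez_\ell=0$, $Ez_\ell^2=\sigma^2\in(0,\infty)$ and $Ez_\ell z_{\ell'}=0$ for $\ell\ne\ell'$. It is called *independent* if, in addition, the $z_\ell$ are independent. No higher moments are assumed.

The error of an estimate is $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2(\mathbb R)$. The expectation includes any randomization used to select the samples.

**Assumption 1**: For an integer $r\ge0$, the spectrum $F$, extended by zero to $\mathbb R$, has a distributional derivative $\mu=F^{(r+1)}$ which is a measure of total variation at most $V$.

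We denote this class of signals by $\mathcal V_r$. It covers Assumptions 1 and 2 of Pawlak and Rafajłowicz [1]. Using the *central samples* $y_\ell$, $|\ell|\le n$, they proved [1, Theorems 3 and 4] that

$$\mathrm{MISE}=O\big(n^{-(2r+1)/(2r+3)}\big). \tag{1.2}$$

Other filtering and oversampling schemes were later studied in [2], [3], [4], and uniformly distributed sampling instants in [5]. These estimates are linear in the data. By Theorem 5 below, none of them can improve on (1.2) uniformly over $\mathcal V_r$, and we know of no earlier faster rate for this class.

Samples of $f$ are Fourier measurements of $F$, so several other lines of work are relevant. Nonlinear estimates outperform linear ones on classes of bounded variation in white noise [6]. For inverse problems with a given operator, rates on such classes are found up to logarithms in [7]. The allocation of a measurement budget over ellipsoids and hyperrectangles, where linear estimates suffice, is treated in [8]. For noise-free Fourier data, Siegel [9] shows that random subsampling of dyadic bands is optimal for Besov classes up to logarithms. Limits on sequential Fourier sensing of sparse vectors are given in [10].

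Our aim is to find the exact order of the error when both the samples and the estimate are optimized. Put

$$\nu=\frac{nV^2\Omega^{2r+2}}{\sigma^2},\qquad \mathcal R(\hat f)=\frac{\sup_{f\in\mathcal V_r}\mathrm{MISE}(\hat f)}{V^2\Omega^{2r+1}},$$

and

$$\rho_r(\nu)=\begin{cases}\nu^{-1/2}\ln\nu,&r=0,\\ \nu^{-(r+1)/(r+2)},&r\ge1,\end{cases}\qquad \kappa_r=\frac{(2r+1)(2r+2)}{4r^2+10r+5}.$$

We establish the following minimax orders of $\mathcal R$, where the worst noise of the stated kind is taken.

| Samples | Noise | Order | $r=0$ | $r=1$ |
|---|---|---|---|---|
| central | uncorrelated | $\nu^{-(2r+1)/(2r+3)}$ | $n^{-1/3}$ | $n^{-3/5}$ |
| central | independent | $\nu^{-\kappa_r}$ | $n^{-2/5}$ | $n^{-12/19}$ |
| freely selected, possibly at random | either kind | $\rho_r(\nu)$ | $n^{-1/2}\ln n$ | $n^{-2/3}$ |

The last row is the main result. It improves (1.2) with no further assumption on the signal or the noise. The first row shows that such an improvement requires a change in the samples.

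Replacing $f(t)$ by $f(t/\Omega)/(V\Omega^{r+1})$, and rescaling $\tau$ and the noise accordingly, leaves $\nu$ and $\mathcal R$ unchanged. From now on we therefore take

$$\Omega=V=1,\qquad \nu=n/\sigma^2,\qquad s=r+1 .$$

The letters $C,c$ denote positive constants depending only on $r$. "For large $n$" means $n\ge n_0(r,\sigma)$. Integrating $\mu$ gives $|F|\le2$, and also $|t|^s|f(t)|\le1/(2\pi)$. Hence

$$\|f\|+\|f'\|\le C,\qquad |f(t)|\le C/(1+|t|). \tag{1.3}$$

## 2. The Estimators

We expand the spectrum in Meyer wavelets [11]. Their scaling function $\varphi$ and wavelet $\psi$ are real Schwartz functions. For every integer $q\geq 0$, the functions $2^{q/2}\varphi(2^q\omega-k)$ and $2^{j/2}\psi(2^j\omega-k)$, $j\ge q$, $k\in\mathbb Z$, form an orthonormal basis. The unitary inverse Fourier transforms $u_0$ of $\varphi$ and $u$ of $\psi$ are smooth and supported in $(-9,9)$, and $u$ vanishes near zero. Thus

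$$e_k(t)=2^{-q/2}u_0(2^{-q}t)e^{\mathrm ik2^{-q}t},\qquad e_{jk}(t)=2^{-j/2}u(2^{-j}t)e^{\mathrm ik2^{-j}t}$$

form an orthonormal basis in the time domain. Let $\alpha_k=\int f\bar e_k$ and

$$\theta_{jk}=\int f\bar e_{jk}=\frac{2^{j/2}}{\sqrt{2\pi}}\int F(\omega)\psi(2^j\omega-k)\,d\omega . \tag{2.1}$$

Each level $j=q,\dots,J$ receives its own sampling step $w_j=b_j\tau$, where $b_j$ is a positive integer. Divide $\mathbb Z$ into the blocks $\{ib_j,\dots,(i+1)b_j-1\}$, and retain those containing an index with $|\ell\tau|\le9\cdot2^j$. Their number is at most

$$18\cdot2^j/w_j+2. \tag{2.2}$$

One index $\ell_{ji}$ is read from each retained block. Under the *regular rule*, $\ell_{ji}=ib_j$. Under the *random rule*, the $\ell_{ji}$ are uniform on their blocks and are independent of each other and of the noise.

For the $d_j=2^{j+2}+1$ indices $|k|\le2^{j+1}$, define

$$S_{jk}=w_j\sum_i y_{\ell_{ji}}\overline{e_{jk}(\ell_{ji}\tau)},\qquad Q_j^2=w_j^2\sum_i y_{\ell_{ji}}^2|e_{j0}(\ell_{ji}\tau)|^2 . \tag{2.3}$$

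Define $\hat\alpha_k$ in the same way as $S_{qk}$, with $e_k$ in place of $e_{qk}$. Given $1\le m_j\le d_j$, let $\Gamma_j$ index the $m_j$ largest values of $|S_{jk}|$, with ties broken in a fixed order. The first estimate is

$$\hat f=\operatorname{Re}\Big(\sum_{|k|\le2^{q+1}}\hat\alpha_ke_k+\sum_{j=q}^J\sum_{k\in\Gamma_j}S_{jk}e_{jk}\Big). \tag{2.4}$$

The second estimate, $\tilde f$, is used to obtain the exact logarithm when $r=0$. It replaces $S_{jk}$ in (2.4) by

$$\tilde\theta_{jk}=S_{jk}\big(1-\lambda_j/|S_{jk}|\big)_+,\qquad \lambda_j=4Q_j\sqrt{\ln(4d_j)}, \tag{2.5}$$

with $\tilde\theta_{jk}=0$ if $S_{jk}=0$.

Keeping a prescribed number of coefficients at each level is an idea of Birgé and Massart [12]. Formula (2.5) is soft thresholding [6], with a threshold computed from the data.

## 3. Error Bounds

Throughout this section $f\in\mathcal V_r$ and the following holds.

**Assumption 2**: We have $2^{-q}\le\sigma^2$ and $w_j\le\min(1,\sigma^2)$ for $q\le j\le J$. Moreover, either

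(a) the noise is independent and the regular rule is used, or

(b) the noise is uncorrelated, the random rule is used, and $b_j\ge2^j$ for $q\le j\le J$.

**A. Variance:** For $x\in\mathbb C^d$, let $\|x\|_{[m]}$ be the Euclidean norm of its $m$ entries of largest modulus.

**Lemma 1**: Let $X_i$ be finitely many independent random vectors in $\mathbb C^d$. Put $S=\sum X_i$ and $Q^2=\sum\|X_i\|_\infty^2$, and assume $EQ^2<\infty$. Then, for $1\le m\le d$,

$$E\|S-ES\|_{[m]}^2\le Cm\ln(ed/m)\,EQ^2,$$

$$E\big(\|S-ES\|_\infty-4Q\sqrt{\ln(4d)}\big)_+^2\le18\,EQ^2 .$$

The proof is in the appendix. Write $v_j=\sigma^2w_j$ and $\Delta_j=(S_{jk}-\theta_{jk})_{|k|\le2^{j+1}}$.

**Lemma 2**: For $q\le j\le J$ and $|k|\le 2^{q+1}$,

$$E\|\Delta_j\|_{[m_j]}^2\le Cm_jv_j\ln(ed_j/m_j),\qquad E(\|\Delta_j\|_\infty-\lambda_j)_+^2\le Cv_j,$$

$$E\lambda_j^2\le Cv_j\ln d_j,\qquad E|\hat\alpha_k-\alpha_k|^2\le Cv_q .$$

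**Proof.** Let $X_i$ be the vector of $i$-th summands of $(S_{jk})_k$ in (2.3). Since $|e_{jk}|$ does not depend on $k$, we have $\sum\|X_i\|_\infty^2=Q_j^2$. As $\ell_{ji}\tau\in[iw_j,(i+1)w_j)$, (1.3) gives $w_j\sum_if^2(\ell_{ji}\tau)\le C$. Together with (2.2), this yields

$$EQ_j^2\le Cw_j(\sigma^2+2^{-j})\le Cv_j,$$

which proves the bound for $\lambda_j$.

For $g=f\bar e_{jk}$ with $|k|\le2^{j+1}$, and any $w>0$,

$$\Big|w\sum_{i\in\mathbb Z}g(iw)-\int g\Big|\le w\int|g'|\le w\big(\|f'\|+\|f\|\,\|e_{jk}'\|\big)\le Cw. \tag{3.1}$$

In case (a) the $X_i$ are independent. By (3.1), $\beta_k=ES_{jk}-\theta_{jk}$ satisfies $\|\beta\|_\infty^2\le Cw_j^2\le Cv_j$.

In case (b) the $X_i$ are independent conditionally on the noise. Put

$$\beta_k=E(S_{jk}\mid z)-\theta_{jk}=\tau\sum_\ell y_\ell\overline{e_{jk}(\ell\tau)}-\theta_{jk}.$$

By (3.1) and the absence of correlation,

$$E|\beta_k|^2\le C\tau^2+\sigma^2\tau^2\sum_\ell|e_{jk}(\ell\tau)|^2\le C\sigma^2\tau .$$

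Hence $E\|\beta\|_\infty^2\le Cd_j\sigma^2\tau\le Cv_j$, because $b_j\ge2^j$.

Now apply Lemma 1 to $\Delta_j-\beta$, conditionally on the noise in case (b), and use $\|\beta\|_{[m]}^2\le m\|\beta\|_\infty^2$. This proves the first two bounds. The estimates of $EQ_q^2$ and $\beta$ remain valid with $u_0$ in place of $u$. They bound the variance and the bias of $\hat\alpha_k$, again conditionally in case (b). ∎

**B. Bias:** The analysis in [1] uses the spectrum through the resulting decay of $|f(t)|$. We use the sparsity of its wavelet coefficients.

**Lemma 3**: We have $\sum_{k\in\mathbb Z}|\theta_{jk}|\le B_j:=C2^{-j(s-1/2)}$. The coefficients $\alpha_k$ with $|k|>2^{q+1}$, together with the $\theta_{jk}$, $j\geq q$, having $|k|>2^{j+1}$ or $j>J$, have total energy at most $C(2^{-2sq}+2^{-(2s-1)J})$.

**Proof.** Since $u$ vanishes near zero, $\psi=\Psi^{(s)}$ for a Schwartz function $\Psi$. Integration by parts in (2.1) gives

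$$|\theta_{jk}|\le2^{-j(s-1/2)}\int|\Psi(2^j\omega-k)|\,d|\mu|(\omega). \tag{3.2}$$

Summing over $k$ proves the first claim. The levels $j>J$ therefore have energy at most $\sum_{j>J}B_j^2\le C2^{-(2s-1)J}$.

If $|k|>2^{j+1}$ and $|\omega|\le1$, then $|2^j\omega-k|\ge|k|/2$. So (2.1) gives $|\theta_{jk}|\le C2^{j/2}|k|^{-s-1}$, and the squares of these coefficients sum over $k$ to at most $C2^{-2sj}$. The same argument applies to $\alpha_k$. ∎

For $r=0$ we also need a bound that couples the levels.

**Lemma 4**: If $r=0$, then for every $\eta>0$,

$$\sum_{j\ge q}\sum_{k\in\mathbb Z}\min(|\theta_{jk}|^2,\eta^22^j)\le C\eta .$$

This is a one-dimensional form of the weak-type estimates of Cohen, Dahmen, Daubechies and DeVore [13], which were also used in [7]. A direct proof is in the appendix.

**C. MISE:** Put $R_0=2^{-2sq}+2^{-(2s-1)J}+2^qv_q$.

**Lemma 5**: The two estimates satisfy

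$$\mathrm{MISE}(\hat f)\le CR_0+C\sum_{j=q}^J\Big[\frac{B_j^2}{m_j}+m_jv_j\ln\frac{ed_j}{m_j}\Big], \tag{3.3}$$

$$\mathrm{MISE}(\tilde f)\le CR_0+C\sum_{j=q}^J\Big[m_jv_j+\sum_k\min\Big(|\theta_{jk}|^2,\frac{B_j^2}{m_j^2}+v_j\ln d_j\Big)\Big]. \tag{3.4}$$

**Proof.** Taking the real part cannot increase the error. By Parseval's formula and Lemmas 2 and 3, the $\hat\alpha_k$ and the omitted coefficients listed in Lemma 3 contribute at most $CR_0$. Fix a level, drop the subscript $j$, and restrict to $|k|\le2^{j+1}$.

Let $\Lambda$ index the $m$ largest $|\theta_k|$. Outside $\Lambda$ we have $|\theta_k|\le B/m$, so $\|\theta_{\Lambda^c}\|_2^2\le B^2/m$. The sets $\Lambda\setminus\Gamma$ and $\Gamma\setminus\Lambda$ have equal size, and the definition of $\Gamma$ gives

$$\|\theta_{\Lambda\setminus\Gamma}\|_2\le\|S_{\Gamma\setminus\Lambda}\|_2+\|\Delta\|_{[m]}\le\|\theta_{\Lambda^c}\|_2+2\|\Delta\|_{[m]} .$$

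The error of $\hat f$ at this level is therefore

$$\|\Delta_\Gamma\|_2^2+\|\theta_{\Gamma^c}\|_2^2\le9\|\Delta\|_{[m]}^2+3B^2/m .$$

Lemma 2 gives (3.3).

For $\tilde f$, put $W=(\|\Delta\|_\infty-\lambda)_+$ and $U=B/m+2\lambda+2W$. If $k\in\Gamma$, then $|\tilde\theta_k-\theta_k|\le2\lambda+W$ and $|\tilde\theta_k|\le|\theta_k|+W$. Hence

$$|\tilde\theta_k-\theta_k|\le2\min(|\theta_k|,\lambda)+W .$$

Some $k'\in\Gamma$ has $|\theta_{k'}|\le B/m$. If $k\notin\Gamma$, then $|S_k|\le|S_{k'}|$, and so $|\theta_k|\le U$. The error at this level is thus at most

$$8\sum_k\min(|\theta_k|^2,U^2)+2mW^2 .$$

Since $E\min(a,U^2)\le\min(a,EU^2)$, Lemma 2 gives (3.4). ∎

## 4. Rate of Convergence

Let $\tau=1/n$ and $q=\lfloor(\log_2\nu)/(2s+2)\rfloor$. For $r\ge1$ choose

$$J=q+\lfloor q/2\rfloor,\qquad b_j=18(j-q+1)^22^j,\qquad m_j=\lceil2^{q-3(j-q)/2}\rceil . \tag{4.1}$$

For $r=0$ put $\eta=\nu^{-1/2}\ln\nu$ and choose

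$$J=\lfloor\log_2(1/\eta)\rfloor,\qquad b_j=18(J-q+1)2^j,\qquad m_j=2^{J-j}. \tag{4.2}$$

**Theorem 1**: Suppose that the noise is uncorrelated and the random rule is used, or that the noise is independent and the regular rule is used. For large $n$, the above choices read at most $2n+1$ samples, and

$$\mathcal R(\tilde f)\le C\frac{\ln\nu}{\sqrt\nu}\quad(r=0),\qquad\qquad \mathcal R(\hat f)\le C\nu^{-(r+1)/(r+2)}\quad(r\ge1).$$

**Proof.** In both cases $q\to\infty$, $\max_jw_j\to0$ and $b_j\ge2^j$. So Assumption 2 holds for large $n$, as does $1\le m_j\le d_j$. By (2.2), the number of samples is at most $\pi^2n/6+2(J-q+1)$, which is eventually below $2n+1$.

Let $r\ge1$ and write $p=j-q$. Since $\nu\ge2^{(2s+2)q}$ and $p\le q/2$,

$$v_j=\frac{b_j}\nu\le C(p+1)^22^{p-(2s+1)q},\qquad m_j\le2\cdot2^{q-3p/2},\qquad \ln\frac{ed_j}{m_j}\le C(p+1).$$

The $j$-th term in (3.3) is therefore at most

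$$C2^{-2sq}\big[2^{-(2s-5/2)p}+(p+1)^32^{-p/2}\big].$$

As $s\ge2$, the bracket is summable over $p$. Also $(2s-1)J\ge2sq-C$, so $R_0\le C2^{-2sq}$. The error is thus at most $C2^{-2sq}\le C\nu^{-s/(s+1)}$.

Let $r=0$. Now $v_j\le C2^j\eta^2/\ln\nu$ and $\eta\le2^{-J}\le2\eta$. It follows that

$$\frac{B_j^2}{m_j^2}+v_j\ln d_j\le C\eta^22^j,\qquad \sum_{j=q}^Jm_jv_j\le C2^J\eta^2\le C\eta .$$

Since $4^q$ is of order $\sqrt\nu$, we also have $R_0\le C\eta$. Inserting these bounds in (3.4) and applying Lemma 4 completes the proof. ∎

Under independent noise, (1.2) can be improved even with the central samples. Put $D=4s^2+2s-1$, so that $\kappa_r=2s(2s-1)/D$.

**Theorem 2**: Let the noise be independent. Take $b_j=1$ and

$$q=\Big\lfloor\frac{2s-1}D\log_2\nu\Big\rfloor,\quad J=\Big\lfloor\frac{2s}D\log_2\nu\Big\rfloor,\quad \tau=\frac{9\cdot2^J}n,\quad m_j=\lceil2^{q-(j-q)/2}\rceil .$$

Then $\hat f$ uses only the central samples, and $\mathcal R(\hat f)\le C\nu^{-\kappa_r}$ for large $n$.

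**Proof.** Every index read satisfies $|\ell|\le9\cdot2^J/\tau=n$. For large $n$, Assumption 2(a) holds and $J\le3q$. Moreover,

$$v_j=9\cdot2^J/\nu\le9\cdot2^{-(2s+1)q}.$$

With $p=j-q$, the $j$-th term in (3.3) is at most

$$C2^{-2sq}\big[2^{-(2s-3/2)p}+(p+1)2^{-p/2}\big],$$

and the bracket is summable for every $s\ge1$. Finally, both $2^{-2sq}$ and $2^{-(2s-1)J}$ are at most $C\nu^{-\kappa_r}$. ∎

For comparison, consider the first sum in (2.4) alone, with $b_q=1$ and $\tau=9\cdot2^q/n$. This estimate is linear, so its variance bound needs only uncorrelated noise. Its error is at most $C(4^q/\nu+2^{-(2s-1)q})$. Taking $2^q$ of order $\nu^{1/(2s+1)}$ recovers (1.2), and gives the upper bound in the first row of the table.

## 5. Lower Bounds

A *sequential plan* observes $f(t_i)+z_i$, $i=1,\dots,2n+1$. Each $t_i\in\mathbb R$ may depend on the earlier observations and on a random seed independent of the noise. *Gaussian noise* means independent $N(0,\sigma^2)$ variables. Under such noise, sequential plans include the schemes of Section 4, by listing the distinct samples read.

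Let $P_f$ be the law of the seed and the observations under Gaussian noise. The chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}(P_f\|P_g)=\frac1{2\sigma^2}E_f\sum_i(f-g)^2(t_i). \tag{5.1}$$

We use two standard facts [14]. Pinsker's inequality bounds the total variation distance by $(\mathrm{KL}/2)^{1/2}$. Fano's inequality states that a uniform choice among $M$ alternatives is misidentified with probability at least $1-(I+\ln2)/\ln M$, where $I$ is its mutual information with the data.

Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\int\chi^2=\pi$. For integers $0\le k<K$, let $g_{K,k}$ be the real signal with spectrum $G_{K,k}(\omega)=\chi(K|\omega|-k)$. For fixed $K$ these signals are orthogonal, and

$$\|g_{K,k}\|^2=\frac1K,\qquad \int|G_{K,k}^{(s)}|\le CK^{s-1},\qquad |g_{K,k}(t)|\le\frac CK\,\zeta\Big(\frac tK\Big), \tag{5.2}$$

where $\zeta(x)=\min(|x|,1/|x|)$. The last bound holds because the Fourier transform of $\chi$ is a Schwartz function vanishing at zero.

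The first lemma is Assouad's argument [14].

**Lemma 6**: Let the noise be Gaussian, and suppose that $a^2\sum_ig_{K,k}^2(t_i)\le\sigma^2/4$ always holds, for every $k$. Let $f_\epsilon=a\sum_k\epsilon_kg_{K,k}$, where $a>0$ and the signs $\epsilon_k$ are independent and uniform. Then every estimate $f^*$ has average MISE at least $a^2/4$.

**Proof.** By (5.1), changing one sign gives divergence at most $1/2$, and hence total variation distance at most $1/2$. The sign of $\int f^*g_{K,k}$ therefore differs from $\epsilon_k$ with probability at least $1/4$. Each such error costs at least $a^2/K$, and these costs add by orthogonality. ∎

**Theorem 3**: Let the noise be Gaussian. For large $n$, every sequential plan and every estimate $f^*$ satisfy $\mathcal R(f^*)\ge c\rho_r(\nu)$.

**Proof.** For $r\ge1$, take $K=\lceil\nu^{1/(2s+2)}\rceil$ and $a=cK^{-s}$ with $c$ small. By (5.2), all $f_\epsilon$ belong to $\mathcal V_r$, and

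$$a^2\sum_ig_{K,k}^2(t_i)\le Cna^2K^{-2}\le\sigma^2/4 .$$

Lemma 6 gives the claim.

For $r=0$ we distribute the variation over many levels, so that no plan can sample most of them heavily. Put $\eta=\nu^{-1/2}\ln\nu$. Consider the integers $j$ with $\nu^{1/3}\le2^j\le\nu^{2/5}$. Their number $L$ is of order $\ln\nu$.

Split $[0,1]$ into $L$ equal intervals, one for each level. Split the interval of level $j$ into

$$n_j=\Big\lfloor\frac1{L\eta2^j}\Big\rfloor\ge\frac1{2L\eta2^j}$$

equal cells, the inequality holding for large $n$. A cell has length at least $\eta2^j$. It therefore contains at least $\eta4^j-2\ge M:=\lceil\nu^{1/6}\rceil$ intervals $[k2^{-j},(k+1)2^{-j}]$.

In each cell $A$, fix $M$ such intervals and select the index $k_A$ of one of them uniformly, independently over the cells. With $j$ the level of $A$, put

$$h_A=\delta\eta2^jg_{2^j,k_A},\qquad f=\sum_Ah_A .$$

By (5.2), the spectrum of $f$ has variation at most $C\delta\sum_jn_j\eta2^j\le C\delta$. So $f\in\mathcal V_0$ for a small constant $\delta>0$. Also

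$$\|h_A\|^2=\delta^2\eta^22^j,\qquad |h_A(t)|\le C\delta\eta\,\zeta(2^{-j}t).$$

Let $N_j=E\sum_i\zeta^2(2^{-j}t_i)$, where the expectation includes the random signal. Since $\sum_j\zeta^2(2^{-j}t)\le3$ for all $t$, we have $\sum_jN_j\le9n$. At least $L/2$ levels thus satisfy $N_j\le18n/L$.

Let $A$ be a cell at such a level. By independence, the mutual information $I_A$ between $k_A$ and the data is at most their conditional mutual information given the other indices. Mutual information is bounded by the average divergence to any fixed law, and $P_{f-h_A}$ does not depend on $k_A$. Hence (5.1) gives

$$I_A\le E\,\mathrm{KL}(P_f\|P_{f-h_A})\le\frac{C\delta^2\eta^2N_j}{\sigma^2}\le C\delta^2\ln\nu .$$

For small $\delta$ and large $n$, Fano's inequality shows that every guess of $k_A$ fails with probability at least $1/2$.

Let $\Pi_A$ be the orthogonal projection onto signals with spectrum in $A\cup(-A)$, so that $\Pi_Af=h_A$. Guess $k_A$ by choosing the candidate for $h_A$ nearest to $\Pi_Af^*$. The candidates are orthogonal and have equal norms, so a failure implies $\|\Pi_A(f^*-f)\|^2\ge\|h_A\|^2/2$. Summing over the cells at these levels gives

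$$E\|f^*-f\|^2\ge\sum_{j:\,N_j\le18n/L}n_j\,\frac{\delta^2\eta^22^j}4\ge\frac{\delta^2\eta}{16}.\qquad∎$$

For central samples we must also account for the finite observation window.

**Lemma 7**: Let $T=\nu^\gamma$, where $\gamma>0$ depends only on $r$. Suppose that the noise is Gaussian and all sampling instants lie in $[-T,T]$. Then, for large $n$, every estimate satisfies $\mathcal R(f^*)\ge cT^{1-2s}$.

**Proof.** Fix a nonzero, real, even $h\in C_c^\infty(\mathbb R)$ vanishing on $[-1,1]$, and let $H$ be its Fourier transform. Fix an even cutoff $\xi\in C_c^\infty(-1,1)$ with $0\le\xi\le1$ and $\xi=1$ on $[-1/2,1/2]$. Let $f$ have spectrum $cT^{1-s}H(T\omega)\xi(\omega)$. Leibniz's rule shows that $f\in\mathcal V_r$ for small $c$. Parseval's formula shows that $\|f\|^2$ is of order $T^{1-2s}$.

Without the cutoff, the signal would be $cT^{-s}h(t/T)$, which vanishes on $[-T,T]$. Hence

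$$\sup_{|t|\le T}|f(t)|\le C\int_{|\omega|>1/2}|H(T\omega)|\,d\omega .$$

The right-hand side decreases faster than every power of $T$, so $\mathrm{KL}(P_f\|P_{-f})\to0$ by (5.1). The argument of Lemma 6, applied to $\pm f$, gives an error of at least $\|f\|^2/4$. ∎

**Theorem 4**: Let the noise be Gaussian. For large $n$, every $\tau>0$ and every estimate based on the central samples satisfy $\mathcal R(f^*)\ge c\nu^{-\kappa_r}$.

**Proof.** By (5.2),

$$\sum_\ell g_{K,k}^2(\ell\tau)\le\frac C{K^2}\sum_{\ell\ge1}\min\Big(1,\frac K{\ell\tau}\Big)^2\le\frac C{K\tau}.$$

Lemma 6, with $a=cK^{-s}$, therefore yields

$$\mathcal R(f^*)\ge cK^{-2s}\qquad\text{whenever}\quad\sigma^2\tau\ge K^{-2s-1}. \tag{5.3}$$

Put $T=\nu^{2s/D}$. If $n\tau\le T$, apply Lemma 7. Otherwise $\sigma^2\tau>\nu^{-(4s^2-1)/D}$, and (5.3) applies with $K=\lceil\nu^{(2s-1)/D}\rceil$. ∎

The last theorem identifies two settings in which (1.2) cannot be improved. Part (i) adapts the quadratic hull argument of [15].

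**Theorem 5**: For large $n$, we have $\mathcal R(f^*)\ge c\nu^{-(2r+1)/(2r+3)}$ in each of the following cases.

(i) The instants are chosen in advance, possibly at random. Given that choice, $f^*$ is linear or affine in the observations. The noise is any uncorrelated noise.

(ii) The estimate $f^*$ is arbitrary but uses the central samples, with any $\tau>0$. The noise is a suitable uncorrelated noise, whose law may depend on $n$ and $\tau$.

**Proof.** Put $T=\nu^{1/(2s+1)}$, $K=\lceil T\rceil$ and $a=cK^{1/2-s}$ with $c$ small. Then $a^2$ has the claimed order. Let $g=\pm a\sqrt K\,g_{K,k}$, with the sign and $k$ independent and uniform. By (5.2), $g\in\mathcal V_r$ and $\|g\|^2=a^2$. The random signals $g$ and $f_\epsilon$ have mean zero and the same covariance $a^2\sum_kg_{K,k}(t)g_{K,k}(t')$.

(i) Given the seed, the average error of an affine estimate depends only on the means and covariances of the signal and the noise. We may therefore replace $g$ by $f_\epsilon$ and the noise by Gaussian noise. Since $Cna^2K^{-2}\le\sigma^2/4$, Lemma 6 gives the bound $a^2/4$.

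(ii) If $n\tau\le T$, use Gaussian noise and Lemma 7. If $\tau>1$, use Gaussian noise and (5.3) with $\lceil\sigma^{-2/(2s+1)}\rceil$ in place of $K$. This gives a positive bound independent of $n$.

Now let $T/n<\tau\le1$. By the sampling theorem, the sequences $(g_{K,k}(\ell\tau))_{\ell\in\mathbb Z}$ are orthogonal, with squared norm $1/(K\tau)$. The covariance matrix $\Sigma$ of $(g(\ell\tau))_{|\ell|\le n}$ thus has norm at most $a^2/(K\tau)\le\sigma^2$.

Let $g_1$ be an independent copy of $g$, and let $(\gamma_\ell)$ be an independent centred Gaussian vector with covariance $\sigma^2I-\Sigma$. The noise $z_\ell=g_1(\ell\tau)+\gamma_\ell$ is uncorrelated with variance $\sigma^2$. When the signal is $g$, the data are symmetric in $g$ and $g_1$. Consequently,

$$E\|f^*-g\|^2=E\|f^*-g_1\|^2\ge\tfrac14E\|g-g_1\|^2=a^2/2 .\qquad∎$$

## 6. Concluding Remarks

Theorems 1 and 3 determine the minimax error for large $n$, up to constants depending only on $r$. In the original units its order is

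$$\frac{\sigma V\ln n}{\sqrt n}\quad(r=0),\qquad\qquad \big(V^2\Omega^r\big)^{1/(r+2)}\Big(\frac{\sigma^2}n\Big)^{(r+1)/(r+2)}\quad(r\ge1).$$

All spectra used in the lower bounds are smooth and vanish near $\pm\Omega$. These bounds therefore also hold under the precise assumptions of [1].

The tuning uses $r$, $\Omega$ and $\nu$. If $V$ and $\sigma$ are unknown, $\nu$ may be replaced by $n$ in Section 4. This changes $q$ and $J$ by bounded amounts and preserves the orders in $n$.

We have not treated adaptation to unknown $r$, exact asymptotic constants, or the exponentially decaying signals of [1, Theorem 5]. We also leave open the best rate for deterministic, non-central sampling when the noise is only uncorrelated.

## Appendix

**Proof of Lemma 1**

Let $\epsilon_i$ be independent uniform signs, independent of the $X_i$, and put $Z=\sum\epsilon_iX_i$. We use the following standard inequalities [16].

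- Symmetrization: $E\|S-ES\|^b\le2^bE\|Z\|^b$ for any norm and $b=1,2$.
- Khintchine: $(E|\sum\epsilon_ia_i|^p)^{2/p}\le Cp\sum|a_i|^2$ for $p\ge2$.
- The maximum of $N$ real sums $\sum\epsilon_ia_i$, each with $\sum a_i^2\le Q^2$, has mean at most $Q\sqrt{2\ln N}$.
- Efron–Stein: $\operatorname{var}Y\le\frac12\sum_iE(Y-Y_i)^2$, where $Y$ is a function of independent variables and $Y_i$ is obtained by resampling the $i$-th one.

Take $p=2\ln(ed/m)$. Hölder's inequality gives $\|Z\|_{[m]}^2\le m^{1-2/p}\|Z\|_p^2$. By the Jensen and Khintchine inequalities,

$$E_\epsilon\|Z\|_{[m]}^2\le Cm(d/m)^{2/p}pQ^2\le CmpQ^2 .$$

Symmetrization proves the first claim.

For the second claim we use an empirical Rademacher average, as in [17]. Put $G=\|S-ES\|_\infty$ and $H=E_\epsilon\|Z\|_\infty$. Applying the maximal inequality to the $4d$ sums $\pm\operatorname{Re}Z_k$, $\pm\operatorname{Im}Z_k$ gives $H\le2Q\sqrt{\ln(4d)}$.

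Replacing $X_i$ by an independent copy $X_i'$ changes each of $G$ and $H$ by at most $\|X_i-X_i'\|_\infty$. Both therefore have variance at most $2EQ^2$. Since $EG\le2EH$,

$$G-4Q\sqrt{\ln(4d)}\le G-2H\le(G-EG)-2(H-EH).$$

The right-hand side has second moment at most $18EQ^2$. ∎

**Proof of Lemma 4**

Let $M_{jk}=|\mu|\big([k2^{-j},(k+1)2^{-j})\big)$. For $\omega$ in this interval put $x_j(\omega)=2^{-j}M_{jk}/\eta$. For $|\mu|$-almost every $\omega$, all the $x_j$ are positive and $x_{j+1}\le x_j/2$. Hence $\sum_j\min(x_j,1/x_j)\le4$, and

$$\sum_{j,k}2^{-j}\min(M_{jk},\eta2^j)^2=\eta\int\sum_j\min(x_j,1/x_j)\,d|\mu|\le4\eta . \tag{A.1}$$

Put $\gamma_\ell=(1+|\ell|)^{-4}$. By (3.2), $|\theta_{jk}|\le C2^{-j/2}\sum_\ell\gamma_\ell M_{j,k+\ell}$. It follows that

$$\min(|\theta_{jk}|,\eta2^{j/2})\le C\sum_\ell\gamma_\ell\,2^{-j/2}\min\big(M_{j,k+\ell},\eta2^j/\gamma_\ell\big).$$

Apply Minkowski's inequality over $(j,k)$, and then (A.1) with $\eta/\gamma_\ell$ in place of $\eta$. The square root of the sum in Lemma 4 is at most $C\sum_\ell\sqrt{\gamma_\ell\eta}\le C\sqrt\eta$. ∎
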